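\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\drift}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Large Degrees Slow Down Pavlov Dynamics\\ under Random and Mildly Adversarial Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Agents at the $n$ vertices of a connected graph play Prisoner's Dilemma along its edges and revise their strategies by the win-stay lose-shift rule. Under random scheduling they all cooperate eventually. This is known to take $O(n\log n)$ steps on the cycle, and exponential time on complete graphs, some expanders and some trees.

We prove lower bounds that assume nothing about expansion or short cycles. They hold for random scheduling, and against any adaptive scheduler that keeps the probabilities of the edges within a factor two of each other.
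\begin{itemize}
\item In every graph, one defecting vertex of sufficiently large degree $d$ delays cooperation for $\exp(\Omega(d^{1/3}))$ steps, with probability at least $9/10$.
\item If the maximum degree is $\Delta$ and the minimum degree is at least $C\ln^6\Delta$, for an absolute constant $C$, then one defector delays cooperation for $\exp(c_\Delta n)$ steps, with probability at least $9/10$. Here $c_\Delta>0$ depends only on $\Delta$.
\end{itemize}
In particular, for every sufficiently large fixed $d$, convergence takes exponential time on \emph{all} connected $d$-regular graphs.
\end{abstract}

\section{Introduction}

The win-stay lose-shift, or Pavlov, dynamics is one of the simplest explanations offered for the emergence of cooperation. The explanation is convincing only if cooperation emerges in a reasonable time. Kittock \cite{kittock} suggested that this time depends strongly on the network. Dyer et al.\ \cite{dyer} confirmed it by comparing the cycle with the complete graph, and Mossel and Roch \cite{mossel} found slow networks of bounded degree.

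Istrate, Marathe and Ravi \cite{imr} argued that conclusions about such models should also be tested against adversarial schedulers. They carried out this test for eventual convergence. They observed that results on speed seem harder to transfer, and singled out the dependence of speed on the topology as a problem of particular interest.

Which features of a network make it slow? The obvious candidate is large degree: a defector with many neighbors creates new defectors much faster than it meets old ones. The difficulty is that the dynamics is not monotone. Two defectors who meet both turn into cooperators, so adding defectors or edges can destroy defection. One therefore cannot analyze a convenient subgraph and ignore the rest of the network.

In this paper we show that the rest of the network, whatever it is, cannot quickly clear the surroundings of a vertex of large degree. We deduce exponential lower bounds on bounded-degree graphs in which such vertices are large enough and never far away. The proofs tolerate an adaptive scheduler with a bounded amount of bias.

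The main tool is a potential function. We grow an auxiliary random set around a vertex, and take the probability that this set contains no defector. A defector with $k$ defecting neighbors is removed at a rate proportional to $k$. However, its removal matters only when the random set misses those neighbors, which has probability exponentially small in $k$. The inequality $xe^{-x}\le 1/e$ then shows that the spread of defection pays for these losses, up to a very small error. The slack between $2$ and $e$ pays for the scheduler.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a finite connected graph with $n\ge 3$ vertices, $m$ edges and maximum degree $\Delta$. We write $u\sim w$ for adjacency, and $B(v,r)$ for the set of vertices at distance at most $r$ from $v$.

\subsection{Basic model: Pavlov dynamics on a graph}

Each vertex has a label, $0$ for cooperation or $1$ for defection. When an edge is played, both endpoints receive the sum modulo 2 of their labels. We identify a configuration with its set $S$ of defectors, and write $S^e$ for the result of playing $e$. There are two nontrivial moves.
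\begin{itemize}
\item {\bf Birth:} if exactly one endpoint is in $S$, the other one joins $S$.
\item {\bf Annihilation:} if both endpoints are in $S$, both leave $S$.
\end{itemize}
The only fixed point is $S=\emptyset$. The \emph{convergence time} $\tau$ is the number of steps needed to reach it.

\subsection{The base-case results}

The \emph{random scheduler} plays a uniformly random edge at each step. Under this scheduler $\tau$ is $O(n\log n)$ on the cycle and exponential in $n$ on the complete graph \cite{dyer}. It is also exponential on certain expanders and on certain trees of bounded degree \cite{mossel}.

\subsection{Types of scheduler}

A lower bound on $\tau$ needs some restriction on the scheduler. Indeed, playing each edge twice in succession leads to $\emptyset$ in $2m$ steps (cf.\ \cite{imr}). We use the following restriction, in the spirit of the semi-random sources of \cite{sv}.

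\begin{definition}
Let $b\ge 1$. A scheduler is \emph{$b$-tame} if there are fixed weights $\omega_e\in[1/b,1]$, $e\in E$, such that it acts as follows. At each step it selects numbers $r_e\in[\omega_e,2\omega_e]$, which may depend on the entire history and on its own coin tosses. Edge $e$ is then played with probability proportional to $r_e$.
\end{definition}

Thus the scheduler has a fixed bias of at most $b$ and an adaptive bias of at most two. The class contains schedulers of both kinds studied in \cite{imr}.
\begin{itemize}
\item An adaptive \emph{edge-scheduler} is $1$-tame if at each step no edge is more than twice as likely as another. This includes the random scheduler.
\item A \emph{node-scheduler} selects a vertex, which then plays a uniformly random neighbor. Suppose that it selects $u$ with probability proportional to $\pi_u\xi_u$, where $\pi_u\in[1,\rho]$ is fixed and $\xi_u\in[1,2]$ is chosen adaptively. If the minimum degree is $\delta$, this scheduler is $(\rho\Delta/\delta)$-tame: take $\omega_{uw}$ proportional to $\pi_u/\deg u+\pi_w/\deg w$.
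\end{itemize}
The fixed-permutation schedulers of \cite{imr} are not tame, and our theorems do not apply to them.

\subsection{Summary of results}

Fix $b$ and let the scheduler be $b$-tame. Each of the following holds with probability at least $9/10$.
\begin{itemize}
\item If a vertex of sufficiently large degree $d$ defects initially, then $\tau\ge\exp(\Omega(d^{1/3}))$ (Theorem~\ref{thm:hub}).
\item Suppose that every vertex is within distance $\ell$ of a vertex of degree at least $d$, where $d$ exceeds a large constant times $((\ell+\ln\Delta)\ln\Delta)^3$. If one of these vertices defects initially, then $\tau\ge\exp(c_{\Delta,\ell}\,n)$ (Theorem~\ref{thm:main}).
\item If everybody defects initially and the minimum degree exceeds a large constant times $(\ln\ln n)^6$, then $\tau$ is superpolynomial, whatever the maximum degree (Corollary~\ref{cor:all}).
\end{itemize}

\subsection{Related work}

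The closest results are those of \cite{dyer,mossel}. Our main theorem needs neither expansion nor a tree structure. It covers, for instance, tori of large fixed dimension and chains of large cliques joined by single edges. Its constants are poor, however, and on the complete graph our bound is weaker than that of \cite{dyer}. Dyer and Mohanaraj \cite{dm} study randomized versions of the Pavlov rule on the cycle.

Several of our ideas have precedents for the contact process, which is monotone. Holley and Liggett \cite{hl} proved survival on the line by using the probability of avoiding a random set as a potential. Their set is a renewal process. The set constructed here, and the switching argument of Lemma~\ref{lem:switch}, appear to be new. Vertices of large degree serve as reservoirs of infection in \cite{pemantle}, and exponential survival on general graphs of bounded degree is proved in \cite{mmvy}.

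The last step of our proof is a comparison with oriented percolation, a standard method also used in \cite{mossel}. We carry it out with the path counting argument of Dirr et al.\ \cite{lipschitz}.

\section{Drift under tame schedulers}

It is convenient to work in continuous time. Once the scheduler has selected the numbers $r_e$, we wait for an exponential time of rate $\sum_e r_e$ and then perform the step. Edge $e$ is thus played at rate $r_e$. Let $S_t$ be the configuration at time $t$.

In all our applications $m\ge b$, so the mean waiting time is at most one. By Markov's inequality, for all $k,t>0$,
\begin{equation}\label{eq:steps}
\Pr[\tau\le k]\le \Pr[S_t=\emptyset]+k/t .
\end{equation}

For a function $g$ of the configuration, define its worst-case drift
\[
\drift g(S)=\max\Big\{\sum_{e\in E} r_e\big(g(S^e)-g(S)\big)\;:\;\omega_e\le r_e\le 2\omega_e\Big\}.
\]
A \emph{test process} on a time interval $[t_0,t_1]$ is a nonnegative process of the form
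\[
X_t=\alpha_t\,g(S_t)+\beta_t,
\]
where $\alpha_t\ge0$ and $\beta_t$ are adapted, bounded and Lipschitz in $t$, and
\[
\alpha_t'\,g(S_t)+\alpha_t\,\drift g(S_t)+\beta_t'\le 0 .
\]
The process may be frozen at a stopping time, after which the inequality is not required. Under any tame scheduler with weights $\omega$, a test process is a supermartingale.

\begin{lemma}\label{lem:product}
Consider $j$ test processes on the same interval, each starting at a value at most $p$. Suppose that each edge can affect the function $g$ of at most one of them. Then, given the history up to $t_0$, the probability that each of them reaches a value at least $1$ is at most $p^j$.
\end{lemma}

\begin{proof}
Freeze each process when it first reaches a value at least $1$. No two of them jump together. The drift of their product is therefore a combination of the individual drifts with nonnegative coefficients. So the product is a nonnegative supermartingale, and Markov's inequality at time $t_1$ gives the result. \qed
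\end{proof}

\section{The power of one vertex of large degree}

Our first theorem makes no assumption on the graph beyond the degree of one vertex.

\begin{theorem}\label{thm:hub}
There are absolute constants $c,C>0$ with the following property. Let the scheduler be $b$-tame, and suppose that a vertex of degree $d\ge Cb^2$ defects initially. Then, with probability at least $9/10$,
\[
\tau>\exp\big(c\,(d/b^2)^{1/3}\big).
\]
\end{theorem}

The proof has three components:
\begin{enumerate}
\item a random set $A$ around the vertex, independent of the dynamics;
\item a switching inequality, which compares the effects of annihilations and births on the probability that $A$ contains no defector;
\item a potential function whose drift is bounded above by a very small number.
\end{enumerate}

Fix a vertex $v$ of degree at least $d$, and put
\[
D=\frac{d}{b^2},\qquad s=\frac1{100},\qquad \theta=200\,D^{-1/3},\qquad \theta_j=\frac{\theta}{1.1^{\,j}},
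\]
\begin{equation}\label{eq:J}
J=1+\lceil\log_{1.1}\Delta\rceil .
\end{equation}
We assume that $D$ is large enough that $\theta\le s$. Note that $\theta_{J-1}\le1/\Delta$.

Declare each vertex $z\ne v$ \emph{open} with probability $s$. Attach to $z$ also a uniform variable $U_{wz}\in[0,1]$ for each neighbor $w$. All these choices are independent, and $v$ is never open. A \emph{chain of length $j$}, where $0\le j\le J$, is a walk $v=w_0,w_1,\dots,w_j$ such that, for every $i<j$,
\[
w_{i+1}\text{ is open}\qquad\text{and}\qquad U_{w_iw_{i+1}}\le\theta_i\,\omega_{w_iw_{i+1}} .
\]
Let $A$ be the set of endpoints of chains. Then $v\in A\subseteq B(v,J)$, and closing a vertex can only shrink $A$.

Given a configuration $S$, write $S'=S\setminus\{v\}$ and define
\begin{align*}
\varphi(S)&=\Pr[A\cap S'=\emptyset], & p_u&=\Pr[A\cap S'=\{u\}],\\
g_w&=\Pr[w\in A,\ A\cap S'=\emptyset], & \kappa_u&=\sum_{z\in S',\,z\sim u}\omega_{uz}.
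\end{align*}
Observe that $g_v=\varphi(S)$, and that $g_w=0$ for $w\in S'$.

\begin{lemma}\label{lem:switch}
Let $\varepsilon_1=\sup_{h>1/\theta}h^2(1-s^2)^{h-1}$. For every configuration $S$,
\[
\sum_{u\in S'}\kappa_u\,p_u\;\le\;0.43\sum_{u\in S'}\ \sum_{w\sim u}\omega_{uw}\,g_w+\varepsilon_1 .
\]
\end{lemma}

\begin{proof}
Let $\cF$ be generated by the choices attached to the vertices outside $S'$. We prove the inequality conditionally on $\cF$.

Let $A_0$ be the set of endpoints of chains that avoid $S'$. For $w\in A_0$, let $j(w)$ be the least length of such a chain ending at $w$. Both are determined by $\cF$. Say that $w\in A_0$ \emph{invites} a neighbor $z\in S'$ if $j(w)<J$ and $U_{wz}\le\theta_{j(w)}\omega_{wz}$. Let $y_z$ be the conditional probability that some vertex invites $z$, and let $H_z$ be the event that $z$ is open and invited. Given $\cF$, the events $H_z$ are independent and have probabilities $sy_z$.

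If $H_z$ occurs, then $z\in A$. Conversely, if $z$ is the first vertex of $S'$ on some chain, then $H_z$ occurs, because the numbers $\theta_j$ decrease. Hence $A\cap S'=\emptyset$ exactly when no $H_z$ occurs, and in that case $A=A_0$. Consequently
\begin{equation}\label{eq:Q}
\Pr[w\in A,\ A\cap S'=\emptyset\mid\cF]={\bf 1}[w\in A_0]\,Q,\qquad Q=\prod_{z\in S'}(1-sy_z).
\end{equation}

Call $z\in S'$ \emph{light} if $y_z\le s$, and \emph{heavy} otherwise. Let $h$ be the number of heavy vertices. Write $\kappa_u=\lambda_u+\mu_u$, where $\lambda_u$ is the contribution of the light neighbors. Then $\lambda_u\le\Delta$ and $\mu_u\le h$.

Suppose that $A\cap S'=\{u\}$. Then there is a neighbor $w\in A_0$ of $u$, with $j=j(w)<J$, such that:
\begin{itemize}
\item $u$ is open and $w$ invites it;
\item $H_z$ fails for every $z\in S'\setminus\{u\}$;
\item if $j+1<J$, no open neighbor $z\in S'$ of $u$ has $U_{uz}\le\theta_{j+1}\omega_{uz}$.
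\end{itemize}
The first condition has probability $s\theta_j\omega_{uw}$. If $j+1<J$, a light neighbor $z$ of $u$ satisfies the other two with probability
\[
1-sy_z-s(1-y_z)\theta_{j+1}\omega_{uz}\;\le\;(1-sy_z)\exp(-0.99\,s\,\theta_{j+1}\omega_{uz}).
\]
For every other $z$ we use the bound $1-sy_z$. Conditions on different vertices involve different choices, so they are independent. Since $1-sy_u\ge0.99$, a union bound over $w$ gives
\begin{equation}\label{eq:single}
\Pr[A\cap S'=\{u\}\mid\cF]\;\le\;\frac{Q}{0.99}\sum_{\substack{w\in A_0,\ w\sim u\\ j(w)<J}}\omega_{uw}\;s\,\theta_{j(w)}\,E_{j(w)} ,
\end{equation}
where $E_j=\exp(-0.99\,s\,\theta_{j+1}\lambda_u)$ for $j<J-1$, and $E_{J-1}=1$.

\smallskip\noindent\emph{Light neighbors.} For $j<J-1$, the inequality $xe^{-x}\le1/e$ yields
\[
\frac{\lambda_u\,s\,\theta_jE_j}{0.99}\le\frac{1.1}{0.99^2\,e}<0.413 .
\]
For $j=J-1$ the left side is at most $s/0.99$, so the same bound holds.

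\smallskip\noindent\emph{Heavy neighbors.} If $h\le1/\theta$, then $\mu_u\,s\,\theta_jE_j/0.99\le s/0.99<0.011$. Suppose instead that $h>1/\theta$. The events $A\cap S'=\{u\}$ are disjoint, and each of them implies that at most one $H_z$ occurs. For heavy $z$ the event $H_z$ has probability more than $s^2$. Therefore
\[
\sum_{u\in S'}\mu_u\Pr[A\cap S'=\{u\}\mid\cF]\le h\cdot h(1-s^2)^{h-1}\le\varepsilon_1 .
\]

In both cases, these estimates and (\ref{eq:single}) show that
\[
\sum_{u\in S'}\kappa_u\Pr[A\cap S'=\{u\}\mid\cF]\le0.43\sum_{u\in S'}\sum_{w\sim u}\omega_{uw}\,{\bf 1}[w\in A_0]\,Q+\varepsilon_1 .
\]
Take expectations and use (\ref{eq:Q}). \qed
\end{proof}

The potential of $v$ is defined by
\[
f_v(S)=\begin{cases}\varphi(S)&\text{if }v\notin S,\\ \gamma\,\varphi(S)&\text{if }v\in S,\end{cases}\qquad\text{where }\gamma=10^{-4}.
\]
It takes values in $[0,1]$ and depends only on $S\cap B(v,J)$. It equals $1$ when that set is empty, and it is at most $\gamma$ when $v$ defects.

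\begin{lemma}\label{lem:drift}
There are absolute constants $c_0,D_0>0$ such that, if $D\ge D_0$, then for every $S$
\[
\drift f_v(S)\le-{\bf 1}[v\in S]\,f_v(S)+\varepsilon,\qquad\text{where }\varepsilon=\exp(-c_0D^{1/3}).
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi(S)$. We first bound the contribution to the drift of $\varphi$ of the edges that do not contain $v$. Put
\[
\Gamma=\sum_{u\in S'}\ \sum_{w\sim u,\ w\ne v}\omega_{uw}\,g_w .
\]
A birth at $w\ne v$ lowers $\varphi$ by $g_w$. So the births along these edges contribute at most $-\Gamma$.

An annihilation of $u,z\in S'$ raises $\varphi$ by $p_u+p_z+\Pr[A\cap S'=\{u,z\}]$. On the last event one of the two vertices, say $u$, is reached by a chain that avoids the other. Closing $z$ then produces an outcome with $A\cap S'=\{u\}$. Hence
\[
\Pr[A\cap S'=\{u,z\}]\le\frac{s}{1-s}\,(p_u+p_z),
\]
and the increase is at most $(p_u+p_z)/0.99$. The edge has rate at most $2\omega_{uz}$. By Lemma~\ref{lem:switch}, these annihilations contribute at most
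\[
\frac{2}{0.99}\sum_{u\in S'}\kappa_up_u\le0.87\,(\Gamma+\kappa_v\varphi)+3\varepsilon_1 .
\]
Altogether, the edges not containing $v$ contribute to the drift of $\varphi$ at most
\begin{equation}\label{eq:away}
0.87\,\kappa_v\varphi+3\varepsilon_1 .
\end{equation}

\smallskip\noindent{\bf Case (a): $v\notin S$.} A birth at $v$ occurs at rate at least $\kappa_v$ and lowers $f_v$ by $(1-\gamma)\varphi$. Together with (\ref{eq:away}), this gives $\drift f_v(S)\le3\varepsilon_1$.

\smallskip\noindent{\bf Case (b): $v\in S$.} Annihilations involving $v$ occur at total rate at most $2\kappa_v$. After an annihilation with $u$, the value of $f_v$ is $\Pr[A\cap S'\subseteq\{u\}]$. This is at most $\varphi/0.99$, since closing $u$ turns any such outcome into one with $A\cap S'=\emptyset$. These annihilations and the edges not containing $v$ thus contribute at most $3\kappa_v\varphi+3\varepsilon_1$ to the drift of $f_v$.

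Considering chains of length one, we see that $\varphi\le e^{-s\theta\kappa_v}$. The function $x\mapsto xe^{-s\theta x}$ decreases for $x\ge\theta^{-2}$, because $\theta\le s$. Therefore
\[
\kappa_v\varphi\le\theta^{-2}\varphi+\theta^{-2}e^{-s/\theta}.
\]

It remains to count the births caused by $v$. They contribute at most
\[
-\gamma\sum_{w\sim v}\omega_{vw}\,g_w=-\gamma\,\mathbb{E}\big[Y\cdot{\bf 1}[A\cap S'=\emptyset]\big],\qquad Y=\sum_{w\sim v,\ w\in A}\omega_{vw}.
\]
The neighbors of $v$ are reached by chains of length one independently, each with probability at least $s\theta/b$. By Chernoff's bound at least $s\theta d/(2b)$ of them are reached, except with probability at most $\exp(-s\theta d/(8b))\le e^{-1/\theta}$. In that case
\[
Y\ge s\theta D/2=4\cdot10^4\,\theta^{-2}.
\]
So these births contribute at most $-4\theta^{-2}(\varphi-e^{-1/\theta})$. Adding up,
\[
\drift f_v(S)\le-\theta^{-2}\varphi+3\theta^{-2}e^{-s/\theta}+4\theta^{-2}e^{-1/\theta}+3\varepsilon_1 .
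\]

Finally, $\theta^{-2}\varphi\ge f_v(S)$. The error terms in both cases depend only on $\theta$ and are exponentially small in $1/\theta=D^{1/3}/200$. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:hub}.}
Let $v$ be the given vertex, and put $t_1=1/(100\varepsilon)$. By Lemma~\ref{lem:drift}, $f_v(S_t)+\varepsilon(t_1-t)$ is a test process on $[0,t_1]$. It starts at a value at most $\gamma+1/100$, and it reaches $1$ if $S_{t_1}=\emptyset$. Lemma~\ref{lem:product} and (\ref{eq:steps}) give $\Pr[\tau\le t_1/100]\le\gamma+2/100$. The theorem follows with $c=c_0/2$ and $C$ large enough. \qed

\section{Speed of convergence on the whole graph}

We now let the vertices of large degree reinfect one another. Given $d$, call a vertex a \emph{hub} if its degree is at least $d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let the scheduler be $b$-tame, and suppose that every vertex is within distance $\ell\ge0$ of a hub, where
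\begin{equation}\label{eq:hyp}
d\ge C\,b^2\big((\ell+\ln\Delta)\ln\Delta\big)^3 .
\end{equation}
Put $\nu=n\,\Delta^{-\ell-22\ln\Delta}$.
\begin{enumerate}
\item If some hub defects initially, then $\Pr[\tau>(3/2)^{\nu}]\ge9/10$.
\item If every hub defects initially, then $\Pr[\tau>(3/2)^{\nu}]\ge1-4(3/4)^{\nu}$.
\end{enumerate}
\end{theorem}

The case $\ell=0$ is a condition on the minimum degree. For the proof we arrange well-separated hubs in a sequence, and show that failures to pass defection along the sequence are rare. We then show that convergence requires many such failures.

\subsection{A sequence of hubs}

We may take $\ell$ to be an integer. Let $J$ be as in (\ref{eq:J}), and put
\[
R=\ell+2J+1,\qquad L=J+3(2R+1).
\]
Let $v_1$ be a hub that defects initially. Extend $\{v_1\}$ to a maximal set $Z$ of hubs whose mutual distances exceed $2J+1$, and let $N=|Z|$. Every vertex is within distance $R$ of $Z$, and a ball of radius $R$ has at most $\Delta^{R+1}$ vertices. If $C$ is large, then (\ref{eq:hyp}) forces $\ln\Delta\ge6$, and so $R+1\le\ell+22\ln\Delta$. Thus $N\ge\nu$.

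Join two members of $Z$ when their distance is at most $2R+1$. Since $G$ is connected, so is the resulting graph. We use the theorem of Sekanina and Karaganis (see \cite{karaganis}): the vertices of a finite connected graph can be listed, beginning with any prescribed vertex, so that consecutive ones are at distance at most three. It gives an ordering $v_1,\dots,v_N$ of $Z$ such that
\begin{equation}\label{eq:near}
B(v_{i'},J)\subseteq B(v_i,L)\qquad\text{whenever }|i-i'|\le1 .
\end{equation}

Define
\[
q=\frac1{4b\Delta},\qquad M=\Delta^{2L+2},\qquad T=2q^{-L}(120\Delta+40M+1).
\]
Since $b\le\Delta$, we have $\ln T=O((\ell+\ln\Delta)\ln\Delta)$. Hence, for $C$ large enough, Lemma~\ref{lem:drift} applies to every hub and
\begin{equation}\label{eq:small}
2\varepsilon T\le e^{-40}.
\end{equation}

A \emph{site} is a pair $(i,k)$, with \emph{column} $1\le i\le N$ and \emph{row} $k\ge0$. It is \emph{live} if $B(v_i,J)$ contains a defector at all times in $[kT,(k+1)T]$. A site with $k\ge1$ is \emph{faulty} if it is not live, although some site $(i',k-1)$ with $|i-i'|\le1$ is live.

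\subsection{Faults are rare}

\begin{lemma}\label{lem:fault}
Let $F$ be a finite set of sites outside row $0$. The probability that all its sites are faulty is at most $10^{-3|F|}$.
\end{lemma}

\begin{proof}
Consider a site $(i,k)$. Put $v=v_i$ and $t_0=(k-1)T$, and let $O_t$ be the time that $v$ spends defecting during $[t_0,t]$. By (\ref{eq:near}), a faulty site has one of the following two types.
\begin{itemize}
\item {\bf Type 1:} $B(v,L)$ contains a defector at all times in $[t_0,t_0+T]$, but $O_{t_0+T}<40$.
\item {\bf Type 2:} $O_{t_0+T}\ge40$, but $B(v,J)$ contains no defector at some time in $[t_0+T,t_0+2T]$.
\end{itemize}

\noindent\emph{Sites of type 1.} Let $r$ be the distance from $v$ to $S$. Put $g(S)=2-q^r$ if $r\le L$, and $g(S)=2$ otherwise. Then $1\le g\le2$.

Suppose that $1\le r\le L$, and let $u$ be a defector nearest to $v$. The first edge of a shortest path from $u$ to $v$ has rate at least $1/b$, and playing it lowers $g$ by $q^{r-1}-q^r$. On the other hand, $g$ can increase only if $u$ is annihilated. This happens at rate at most $2\Delta$ and raises $g$ by at most $q^r$. So
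\[
\drift g(S)\le q^r\Big(2\Delta-\frac{4b\Delta-1}{b}\Big)\le-q^L .
\]
If $r=0$, then $g(S)=1$ and $\drift g(S)\le2\Delta$. For all $r\le L$ we therefore have
\[
\drift g(S)\le\big(-q^L/2+3\Delta\cdot{\bf 1}[v\in S]\big)\,g(S).
\]
It follows that
\[
g(S_t)\exp\big(q^L(t-t_0-T)/2+3\Delta(40-O_t)\big),
\]
frozen when $B(v,L)$ first contains no defector, is a test process on $[t_0,t_0+T]$. By the choice of $T$, it starts at a value at most $e^{-40M}$. It reaches $1$ if the site has type 1.

Now let $F_1$ be any set of sites outside row $0$. In each row, greedily select at least a fraction $1/M$ of its sites so that their hubs have mutual distances more than $2L+1$. No edge affects the functions $g$ of two selected sites in the same row. Applying Lemma~\ref{lem:product} to one row after another gives
\[
\Pr[\text{all sites of }F_1\text{ have type 1}]\le e^{-40|F_1|}.
\]

\noindent\emph{Sites of type 2.} By Lemma~\ref{lem:drift},
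\[
f_v(S_t)\,e^{\min(O_t,40)-40}+\varepsilon\,(t_0+2T-t)
\]
is a test process on $[t_0,t_0+2T]$. By (\ref{eq:small}), it starts at a value at most $2e^{-40}$. It reaches $1$ if the site has type 2.

No edge affects the potentials of two members of $Z$. Moreover, distinct rows of the same parity use intervals with disjoint interiors. Given a set $F_2$ of sites outside row $0$, keep the larger of its two parity classes and apply Lemma~\ref{lem:product} row by row. This gives
\[
\Pr[\text{all sites of }F_2\text{ have type 2}]\le(2e^{-40})^{|F_2|/2}.
\]

If $F$ is nonempty and all its sites are faulty, at least half of them have the same type. A union bound over the type and the subset bounds the probability by $2\cdot2^{|F|}(2e^{-40})^{|F|/4}\le10^{-3|F|}$. \qed
\end{proof}

Row $0$ is handled by the test processes $f_{v_i}(S_t)+\varepsilon(T-t)$ on $[0,T]$. Note that $\gamma+\varepsilon T\le10^{-3}$. So, if $F_0$ is a set of sites in row $0$ whose hubs defect initially, then
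\begin{equation}\label{eq:rowzero}
\Pr[\text{no site of }F_0\text{ is live}]\le10^{-3|F_0|}.
\end{equation}

\subsection{From rare faults to exponential time}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
In part (i), no site of row $0$ is considered faulty. In part (ii), a site of row $0$ is considered faulty if it is not live. Then every finite set $F$ of sites satisfies
\[
\Pr[\text{all sites of }F\text{ are faulty}]\le\eta^{|F|},
\]
with $\eta=10^{-3}$ in part (i) and $\eta=10^{-3/2}$ in part (ii). For the latter, split $F$ into its sites inside and outside row $0$, and apply (\ref{eq:rowzero}) or Lemma~\ref{lem:fault} to the larger part.

Let $K=2^N$. Add a column $0$, and work in $\{0,\dots,N\}\times\{0,\dots,K\}$. Following \cite{lipschitz}, call a walk \emph{admissible} if it starts in column $0$ and uses only two kinds of moves:
\begin{itemize}
\item \emph{forward}, from $(i,k)$ to $(i+1,k)$, provided that $(i+1,k)$ is faulty;
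\item \emph{backward}, from $(i,k)$ to $(i-1,k\pm1)$.
\end{itemize}
Let $I(k)$ be one more than the largest column that an admissible walk can reach in row $k$. The backward moves ensure that $|I(k+1)-I(k)|\le1$. The forward moves ensure that $(I(k),k)$ is not faulty whenever $I(k)\le N$.

Suppose that no admissible walk reaches column $N$, and that $(I(0),0)$ is live. By induction on $k$, all the sites $(I(k),k)$ are then live. In particular $S_{KT}\ne\emptyset$.

To bound the probability that this fails, it suffices to count self-avoiding walks. Consider one that ends in a column $i\ge1$ and makes $a$ forward moves. Then $a\ge i$, and the walk has fewer than $2a$ moves in all. So there are fewer than $9^a$ possible sequences of moves. The forward moves end at $a$ distinct faulty sites. Summing over the starting row,
\begin{equation}\label{eq:cross}
\Pr[\text{an admissible walk reaches column }N]\le(2^N+1)\sum_{a\ge N}(9\eta)^a .
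\end{equation}

\noindent{\bf Part (i).} The right side of (\ref{eq:cross}) is less than $0.03$. A walk that ends in row $0$ is determined by its sequence of moves, so
\[
\Pr[I(0)>1]\le\sum_{a\ge1}(9\eta)^a<0.01 .
\]
By (\ref{eq:rowzero}), the site $(1,0)$ is live except with probability at most $0.001$. Hence $\Pr[S_{KT}=\emptyset]<0.05$. By (\ref{eq:steps}),
\[
\Pr[\tau\le(3/2)^N]\le0.05+1/T<1/10 .
\]

\noindent{\bf Part (ii).} Here $9\eta<0.3$, so the right side of (\ref{eq:cross}) is at most $3(0.6)^N$. If no admissible walk reaches column $N$, then $(I(0),0)$ is not faulty, which now means that it is live. By (\ref{eq:steps}),
\[
\Pr[\tau\le(3/2)^N]\le3(0.6)^N+(3/4)^N\le4(3/4)^N .
\]
Since $N\ge\nu$, both parts follow. \qed

\begin{corollary}\label{cor:all}
For every $b\ge1$ there is a constant $d_0$ such that the following hold for all $b$-tame schedulers and all sufficiently large $n$. Each lower bound on $\tau$ holds with probability at least $9/10$.
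\begin{enumerate}
\item Fix $d\ge d_0$. On every connected $d$-regular graph, from every nonempty initial configuration, $\tau\ge2^{\Omega(n)}$. Under the random scheduler, $\mathbb{E}\,\tau=2^{\Theta(n)}$.
\item On every connected regular graph of degree at least $d_0$, where the degree may grow with $n$, and from every nonempty initial configuration, $\tau\ge\exp(\exp(\sqrt{\ln n}/25))$.
\item On every connected graph of minimum degree at least $d_0(\ln\ln n)^6$, if everybody defects initially, then $\tau\ge n^{\ln n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The lower bound is Theorem~\ref{thm:main} with $\ell=0$ and $\Delta=d$. For the upper bound, partition the edges into $2d$ matchings, and divide a unit of time into $2d$ corresponding slots. With probability $(8ed^2)^{-m}$, every edge is played exactly twice in that unit, both times in its own slot. Every vertex then cooperates. Hence $\mathbb{E}\,\tau\le m(8ed^2)^m=2^{O(n)}$.

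(ii) Let $d$ be the degree. If $44\ln^2d\le\ln n$, then Theorem~\ref{thm:main} applies with $\nu\ge\sqrt n$. Otherwise $d^{1/3}\ge\exp(\sqrt{\ln n}/20)$, and we use Theorem~\ref{thm:hub}.

(iii) If $\Delta\ge\ln^7n$, apply Theorem~\ref{thm:hub} to a vertex of maximum degree. Otherwise $\ln\Delta\le7\ln\ln n$. Then (\ref{eq:hyp}) holds with $\ell=0$, and $\nu=n^{1-o(1)}$. \qed
\end{proof}

\section{Discussion and Conclusions}

The results can be read along the steps of the adversarial approach of \cite{imr}.
\begin{enumerate}
\item {\bf The base case.} Under random scheduling, cooperation emerges exponentially slowly on some special families of graphs.
\item {\bf What the proof uses.} It needs vertices of large degree that are never far away, in the sense of (\ref{eq:hyp}). It also needs a limit on how strongly the scheduler can favor annihilations over births.
\item {\bf What is inessential.} Expansion, girth and symmetry play no role. Neither do uniformity of the scheduler or independence of its choices, as long as it is tame.
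\end{enumerate}
Theorem~\ref{thm:hub} also gives a necessary condition for fast cooperation on an arbitrary network. If the expected convergence time from the all-defect configuration is polynomial under random scheduling, then the maximum degree is $O(\log^3n)$.

Three limitations remain. First, our threshold $d_0$ is very large, so the theorems say nothing about graphs such as the planar grid. Second, we have not removed the dependence on $\Delta$ from (\ref{eq:hyp}) or from the exponent. It is natural to conjecture that, under random scheduling, a large constant minimum degree implies $\mathbb{E}\,\tau\ge2^{cn}$ for an absolute constant $c$. Third, with other numerical constants Lemma~\ref{lem:switch} would still be limited by the factor $1/e$. Larger adaptive bias, as well as fixed-permutation schedules, will need further ideas.

\begin{thebibliography}{99}

\bibitem{lipschitz}
N.~Dirr, P.~W. Dondl, G.~R. Grimmett, A.~E. Holroyd and M.~Scheutzow.
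Lipschitz percolation.
\emph{Electronic Communications in Probability} 15 (2010), 14--21.

\bibitem{dyer}
M.~Dyer, L.~A. Goldberg, C.~Greenhill, G.~Istrate and M.~Jerrum.
Convergence of the iterated prisoner's dilemma game.
\emph{Combinatorics, Probability and Computing} 11 (2002), 135--147.

\bibitem{dm}
M.~Dyer and V.~Mohanaraj.
The iterated prisoner's dilemma on a cycle.
arXiv:1102.3822, 2011.

\bibitem{hl}
R.~Holley and T.~M. Liggett.
The survival of contact processes.
\emph{Annals of Probability} 6 (1978), 198--206.

\bibitem{imr}
G.~Istrate, M.~V. Marathe and S.~S. Ravi.
Adversarial scheduling in evolutionary game dynamics.
arXiv:0812.1194, 2008.
See also: Adversarial scheduling in discrete models of social dynamics,
\emph{Mathematical Structures in Computer Science} 22 (2012).

\bibitem{karaganis}
J.~J. Karaganis.
On the cube of a graph.
\emph{Canadian Mathematical Bulletin} 11 (1968), 295--296.

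\bibitem{kittock}
J.~E. Kittock.
Emergent conventions and the structure of multi-agent systems.
In \emph{1993 Lectures in Complex Systems}, Addison-Wesley, 1995.

\bibitem{mossel}
E.~Mossel and S.~Roch.
Slow emergence of cooperation for win-stay lose-shift on trees.
\emph{Machine Learning} 67 (2007), 7--22. arXiv:math/0509576.

\bibitem{mmvy}
T.~Mountford, J.-C. Mourrat, D.~Valesin and Q.~Yao.
Exponential extinction time of the contact process on finite graphs.
\emph{Stochastic Processes and their Applications} 126 (2016), 1974--2013.

\bibitem{pemantle}
R.~Pemantle.
The contact process on trees.
\emph{Annals of Probability} 20 (1992), 2089--2116.

\bibitem{sv}
M.~Santha and U.~V. Vazirani.
Generating quasi-random sequences from semi-random sources.
\emph{Journal of Computer and System Sciences} 33 (1986), 75--87.

\end{thebibliography}

\end{document}
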